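# Near-Globally Optimal Distributed Control in Linear Time via Periodic Gains, for Uniformly Stabilizable Networks of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal distributed control (ODC) problem asks for an output-feedback controller that has a prescribed sparsity pattern and minimizes a quadratic cost. We show that this NP-hard problem has an approximation scheme on spatially structured networks once the gains may vary periodically in time. The plant is a discrete-time network of $n$ subsystems with bounded, nondegenerate, finite-range data. It may be unstable, but some memoryless controller with the given pattern must stabilize it within fixed gain and decay bounds. That controller need not be known. If the graph has polynomial growth, then $n\,2^{\mathrm{poly}(1/\varepsilon)}$ operations produce a stabilizing periodic gain with the prescribed pattern. Its cost is within a factor $1+\varepsilon$ of that of every constant or time-varying gain with this pattern. The analogous statement holds for linear controllers with memory. On bounded-degree planar or minor-free graphs, linear time suffices to compete with all gains that meet the fixed bounds. The main tool is a gluing theorem, which turns mutually inconsistent local stabilizers into a global one. Two hardness results complete the picture. Under the same assumptions, it is NP-hard to find a stabilizing *constant* gain within the gain bound, even on a square grid. On arbitrary graphs of degree three, no approximation scheme exists unless P = NP, even for time-varying gains.

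## I. INTRODUCTION

In a large interconnected system, each actuator has access to only a few measurements. Optimal control under this constraint has long been known to be difficult [2]. Static stabilization is NP-hard with bounds on the gains [3], and also without them [4], [5]. The design of dynamic controllers is convex under quadratic invariance [6], a condition that is essentially necessary for convexity of the set of Youla parameters [7]. For other patterns, one usually relies on convex restrictions [8] or local search [9].

Fazelnia, Madani, Kalbat and Lavaei [1] sought controllers with a certified degree of global optimality for an arbitrary pattern. They constructed semidefinite relaxations with solutions of rank at most 3, rounded the solutions heuristically, and observed optimality degrees above 99% on a power network. Motivated by [10], they also suggested that graph structure could determine how much approximation makes the ODC problem tractable. This raises the question studied here. Can a prescribed optimality degree be guaranteed in advance, for any pattern, at a computational cost that scales with the network?

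Existing locality results address a different question. Localized synthesis [11] gives the controller the communication needed to implement a localized response. The papers [12] and [13] show that truncating the centralized optimal gain is nearly optimal when the communication radius is large enough. In the ODC problem the pattern is fixed, and the centralized cost may be far out of reach.

The obvious approach is to design controllers for small areas and put them together. It fails because stability is a hard constraint: one badly matched boundary can make the cost infinite. We prove that no efficient method overcomes this obstacle with bounded constant gains unless P = NP. We also prove that a common clock removes it. Under the assumptions of Section II, the results are as follows.

- Controllers designed independently for overlapping areas can be combined into a periodic stabilizing gain, with an arbitrarily small loss in decay rate. They need not agree on the overlaps, and the coupling need not be weak (Theorem 1). This gives a linear-time stabilization algorithm (Theorem 2).
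- On networks of polynomial growth, the ODC problem over time-varying gains has a linear-time approximation scheme. So does the problem over linear controllers of unbounded order. No link is added, and no stability margin or gain bound is imposed on the competing controllers. On bounded-degree minor-free networks, the guarantee holds against gains with a given margin and bound (Theorem 3).
- The corresponding tasks are NP-hard if the gain must be constant and bounded (Theorem 4), or if the graph is an arbitrary cubic graph (Theorem 5).

Several ingredients have precedents. Time variation is known to enlarge the class of stabilizable systems [14], [15]. Here it serves to remove the need for agreement among local designs. Theorem 1 is a spatial counterpart of dwell-time stability [16], and it addresses the same design issue as overlapping decompositions [17]. Cutting space-time along domains of dependence is familiar from numerical methods for hyperbolic equations [18]. Our choice of a cheap boundary follows Baker's shifting idea [19], and the graph partitions come from [20] and [21]. To our knowledge, the gluing theorem and the resulting guarantees are new.

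Section II states the problem. Stabilization is studied in Section III and near-optimal design in Section IV. Section V contains the hardness results, and Section VI concludes the paper.

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\succeq$ the semidefinite order, and $\mathbb E$ the expectation. For a set $S$ of nodes, $\Pi(S)$ is the coordinate projection onto their states. Input data are rational, and running times count arithmetic operations and comparisons.

## II. PRELIMINARIES

The design has three steps:

- Local stabilizers are found for areas of bounded size.
- They are glued into a global stabilizer, called the baseline.
- The baseline is improved by solving independent finite-horizon problems on well-separated regions.

### A. Problem Formulation

Let $\mathcal G$ be a graph with node set $\mathcal V$, where $|\mathcal V|=n$. Node $i$ has a state $x_i$, an input $u_i$ and an output $y_i$. Consider the system

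$$x[\tau+1]=Ax[\tau]+Bu[\tau]+d[\tau],\qquad y[\tau]=Cx[\tau]+v[\tau] \tag{1}$$

with $x[0]=0$. The noises $d$ and $v$ are zero-mean, white and mutually uncorrelated, with covariances $\Sigma_d$ and $\Sigma_v$. The cost is

$$J=\limsup_{m\to\infty}\frac1m\sum_{\tau<m}\mathbb E\left\{x[\tau]^TQx[\tau]+u[\tau]^TRu[\tau]\right\}. \tag{2}$$

The pattern $\mathcal K$ is the space of gain matrices with zeros in prescribed entries.

**Assumption 1.** There are fixed numbers $q,r,a\ge1$ such that:

1) Each $x_i,u_i,y_i$ has dimension at most $q$, and each $x_i$ has dimension at least 1.
2) The matrices $B,\Sigma_d,\Sigma_v$ are block diagonal. The $(i,j)$ blocks of $A,C,Q,R$ and of every $K\in\mathcal K$ vanish when $i$ and $j$ are more than $r$ edges apart.
3) The matrices $A,B,C,Q,R,\Sigma_d,\Sigma_v$ have norm at most $a$. Each of $Q$, $R$, $\Sigma_d$ and $CC^T+\Sigma_v$ is $\succeq I$.

**Assumption 2.** The graph is of one of the following types, for fixed $\Delta,\omega,h$.

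- **(G1)** Every ball of radius $t\ge1$ has at most $\Delta t^\omega$ nodes.
- **(G2)** The degrees are at most $\Delta$, and the complete graph on $h$ nodes is not a minor.

Type (G1) includes lattices, and all networks in the plane or in space with bounded node density and link length. Type (G2) includes planar graphs of bounded degree. Neither type has bounded treewidth.

**Definition 1.** A *linear controller* has the form $u[\tau]=\sum_{s\le\tau}K[\tau,s]y[s]$ with all $K[\tau,s]\in\mathcal K$. The formula for $u_i[\tau]$ is the *rule* of node $i$ at time $\tau$. A *schedule* is a memoryless linear controller $u[\tau]=K[\tau]y[\tau]$.

Constant gains are schedules. Every time-invariant dynamic controller whose transfer matrix has the pattern $\mathcal K$ is a linear controller. Assumption 1 gives $J\ge n$ for every linear controller.

For a schedule, write $F[\tau]=A+BK[\tau]C$ and $\Phi(t,s)=F[t-1]\cdots F[s]$.

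**Definition 2.** For rational $\beta>0$, $c\ge1$ and $0<\rho<1$, let $\mathcal S(\beta,c,\rho)$ be the set of schedules with entries in $[-\beta,\beta]$ such that $\|\Phi(t,s)\|\le c\rho^{t-s}$ for all $t\ge s\ge0$.

The network is *uniformly stabilizable* if $\mathcal S(\beta,c,\rho)\neq\emptyset$ for the given $\beta,c,\rho$. A *constant*, including one hidden in $O(\cdot)$, depends only on these three numbers and the parameters of Assumptions 1 and 2, unless stated otherwise.

### B. Graph Theory Preliminaries

If a shortest path from $i$ to $j$ has $l$ edges, set $\operatorname{dist}(i,j)=\lceil l/(2r)\rceil$. Let $\mathcal N_t(S)=\{i:\operatorname{dist}(i,S)\le t\}$. The measurements available to node $i$ involve only states and noises in $\mathcal N_1(i)$. Hence, under every linear controller, signals travel at most one unit of distance per time step. Moreover, block row $i$ of $F[\tau]$ is determined by the rule of node $i$.

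**Definition 3.** A *$D$-separated family* is a collection of node sets, called *areas*, any two of which are at distance greater than $D$.

**Lemma 1.** *Under Assumption 2, the following can be computed in $O(n)$ time for fixed positive integers $L,D,M$.*

*i) A list of $N$ families, each $2NL$-separated, whose areas together cover $\mathcal V$. Both $N$ and the area sizes are bounded in terms of $L$.*

*ii) A $D$-separated family that covers all but $n/M$ nodes. The area sizes are bounded in terms of $D$ and $M$. For type (G1), the area sizes and the time per node are polynomial in $DM$.*

*Proof.* Multiplying $D$ by $2r$, we may use the ordinary graph distance and assume $D\ge2$. For (i), it suffices to cover $\mathcal V$ by $O(\log D)$ families that are $D$-separated, and then take $D$ large.

*Type (G1).* Given $U\subseteq\mathcal V$ and $0<\theta\le1$, repeat the following until $U$ is empty. Choose a node of $U$, and let $U^{(j)}$ be the part of $U$ within distance $jD$ of it. Take the least $j\ge0$ with $|U^{(j+1)}|\le(1+\theta)|U^{(j)}|$. Declare $U^{(j)}$ an area and delete $U^{(j+1)}$ from $U$.

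The areas are $D$-separated. If $j\ge1$, then $(1+\theta)^j\le\Delta(jD)^\omega$, so $j=O(\theta^{-1}\log(D/\theta))$. The choice $U=\mathcal V$, $\theta=1/M$ proves (ii).

For (i), take $\theta=1$ and $U_0=\mathcal V$. Run the procedure on $U_k$, and let $U_{k+1}$ consist of the nodes not placed in an area. Each deleted set has diameter at most $D'=O(D\log D)$, and at most half of it survives. Thus the number of nodes of $U_{k+1}$ in a ball of radius $t$ is at most half the number of nodes of $U_k$ in the concentric ball of radius $t+D'$. Hence $U_N$ is empty once $2^N>\Delta(ND')^\omega$, which holds for some $N=O(\log D)$.

*Type (G2).* A *round of width $w$* runs a breadth-first search in each current component, groups the levels into bands of $w$ consecutive levels using some offset, and passes to the components of the bands. The theorem of Klein, Plotkin and Rao [21] provides $h_1,h_2$, depending only on $h$, with the following property. After any $h_1$ rounds, each component has diameter at most $h_2w$, measured in $\mathcal G$.

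Choose the search roots by a fixed rule. Call a node *safe* in a round if all integers within $D$ of its level belong to its band. If a node is safe in every round, its ball of radius $D$ stays in its component. Therefore, the always-safe nodes of the final components form a $D$-separated family of bounded areas.

For $w=4D$, each node is safe for one of the offsets $0$ and $2D$. The $2^{h_1}$ sequences of these offsets prove (i). For $w=2DMh_1$, each round has an offset with at most $n/(Mh_1)$ unsafe nodes. This proves (ii). ∎

## III. DISTRIBUTED STABILIZATION PROBLEM

### A. Local Relaxation

Fix positive integers $N$ and $L$, and put $H=NL$.

**Definition 4.** A *local $(c,\rho)$-design* for an area $\mathcal A$ is a sequence $K^{\mathcal A}[0],\dots,K^{\mathcal A}[H-1]\in\mathcal K$ whose transition matrices satisfy

$$\left\|\Pi(\mathcal N_{H-t}(\mathcal A))\,\Phi^{\mathcal A}(t,s)\right\|\le c\rho^{t-s},\qquad 0\le s\le t\le H. \tag{3}$$

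This condition involves only the rules of nodes in $\mathcal N_H(\mathcal A)$ and the nearby plant data. Every member of $\mathcal S(\beta,c,\rho)$ gives a local design for every area. Asking for a separate design for each area is therefore a relaxation of the stabilization problem. We show next that every solution of this relaxation can be rounded.

### B. Rounding of Local Designs to a Periodic Gain

Suppose that $N$ families, each $2H$-separated, cover $\mathcal V$. Repeat them cyclically, so that family $k$ is defined for all $k\ge0$. Let $Z_k$ be the union of its areas, and give it the deadline $(k+1)L$. Each node serves the family with the earliest deadline that a signal from that node can still meet.

**Gluing rule:** At time $\tau$, node $i$ proceeds as follows.

1) Compute the label
$$k=\ell(i,\tau):=\min\{k'\ge0:\ \tau+1+\operatorname{dist}(i,Z_{k'})\le(k'+1)L\}. \tag{4}$$
2) Select the area $\mathcal A$ of family $k$ nearest to $i$.
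3) Use block row $i$ of $K^{\mathcal A}[\tau-o_k]$, where $o_k=(k+1)L-H$.

**Theorem 1.** *Let Assumption 1 hold on an arbitrary graph, with a cover as above. Suppose that every area has a local $(c,\rho)$-design, and put $g=c^2(L+1)$. Then the gluing rule defines a schedule of period $H$ such that*

$$\|\Phi(t,s)\|\le g^{N+1}\left(\rho\,(eg)^{1/L}\right)^{t-s},\qquad t\ge s\ge0. \tag{5}$$

*Proof.* Any $N$ consecutive families cover $\mathcal V$, so

$$\lfloor\tau/L\rfloor\le\ell(i,\tau)\le\lfloor\tau/L\rfloor+N-1. \tag{6}$$

For $k=\ell(i,\tau)$ and the selected area, (4) and (6) give

$$0\le\tau-o_k\le H-1,\qquad \operatorname{dist}(i,\mathcal A)\le H-(\tau+1-o_k). \tag{7}$$

By separation, this area is unique. The rule is thus well defined. It has period $H$ because $\ell(i,\tau+H)=\ell(i,\tau)+N$. The triangle inequality in (4) gives the key property

$$\operatorname{dist}(i,j)\le1\quad\Longrightarrow\quad\ell(j,\tau)\le\ell(i,\tau+1). \tag{8}$$

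In words, labels never decrease along the path of a signal.

Let $\Pi_k[\tau]$ project onto the nodes with label $k$ at time $\tau$, and let $t>s$. Insert $I=\sum_k\Pi_k[\tau]$ to the left of each factor of $\Phi(t,s)$. By (8), only nondecreasing sequences of labels contribute:

$$\Phi(t,s)=\sum_{k_s\le\dots\le k_{t-1}}\Pi_{k_{t-1}}[t-1]F[t-1]\cdots\Pi_{k_s}[s]F[s]. \tag{9}$$

Consider a run of factors, at times $s',\dots,t'-1$, with the same label $k$. Split $\Pi_k[\tau]=\sum_{\mathcal A}\Pi_{\mathcal A}[\tau]$ according to the selected area. Nodes that select different areas of family $k$ are at distance greater than 1. The run is therefore the sum over $\mathcal A$ of the products

$$\Pi_{\mathcal A}[t'-1]F^{\mathcal A}[t'-1-o_k]\cdots\Pi_{\mathcal A}[s']F^{\mathcal A}[s'-o_k], \tag{10}$$

where $F^{\mathcal A}=A+BK^{\mathcal A}C$.

By (8), a signal path with label $k$ at both ends has label $k$ throughout. It then also selects the same area throughout. Consequently, all projections in (10) other than the first and the last can be deleted. A nonzero product (10) thus equals

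$$\Pi_{\mathcal A}[t'-1]\,\Phi^{\mathcal A}(t'-o_k,\,s'+1-o_k)\cdot\Pi_{\mathcal A}[s']\,F^{\mathcal A}[s'-o_k].$$

By (3) and (7), its norm is at most $c^2\rho^{t'-s'}$. Its rows and columns are supported in $\mathcal N_H(\mathcal A)$, and these sets are disjoint. The whole run therefore obeys the same bound.

Put $m=t-s$. By (6), the labels in (9) lie in a set of $w=\lceil m/L\rceil+N$ values. Each term has at most $w$ runs, and so has norm at most $c^{2w}\rho^m$. The number of terms is at most

$$\binom{m+w-1}{m}\le z^{-m}(1-z)^{-w}\le e^{m/L}(L+1)^w,\qquad z=\frac{L}{L+1}.$$

Since $w\le m/L+N+1$, the bound (5) follows. ∎

**Remark 1.** The rate in (5) tends to $\rho$ as $L$ grows, and it does not depend on $N$ or $n$. The local designs may come from any method, including the relaxations of [1]. For example, a constant gain satisfies (3) if the $t$-th power of the principal submatrix of $A+BKC$ on $\mathcal N_H(\mathcal A)$ has norm at most $c\rho^t$ for all $t$.

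### C. Linear-Time Stabilization

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\beta,c,\rho$ and $\rho'\in(\rho,1)$. There is an algorithm with $O(n)$ operations that either correctly reports $\mathcal S(\beta,c,\rho)=\emptyset$ or returns a periodic schedule in $\mathcal S(\beta,c',\rho')$. The number $c'$ and the period are bounded independently of $n$.*

*Proof.* Choose $L$ such that $\rho(4ec^2(L+1))^{1/L}\le\rho'$, and compute the cover of Lemma 1(i). For each area, enumerate the gain sequences of length $H$ whose entries are multiples of $\eta$ in $[-\beta,\beta]$ and whose rows outside $\mathcal N_H(\mathcal A)$ vanish. Test each one for being a local $(2c,\rho)$-design. These are semidefiniteness tests of bounded size, so the work per area is bounded for fixed $\eta$.

Suppose that $\mathcal S(\beta,c,\rho)$ has a member. Rounding its entries toward zero to multiples of $\eta$ changes every $\Phi(t,s)$ with $t\le H$ by $O(\eta)$ in norm. For a small $\eta$ independent of $n$, this change is at most $c\rho^H$. Zeroing the distant rows does not affect (3), so every search succeeds. A failed search therefore proves emptiness. If all searches succeed, apply Theorem 1. ∎

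## IV. INFINITE-HORIZON STOCHASTIC ODC PROBLEM

This section proves the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\mathcal S(\beta,c,\rho)\ne\emptyset$, and let $0<\varepsilon\le1/2$. Consider any row of the following table.*

| Case | Graph | Competing class $\mathcal C$ | Returned controller $\hat\pi$ |
|---|---|---|---|
| (a) | (G1) or (G2) | $\mathcal S(\beta,c,\rho)$ | periodic schedule with entries in $[-\beta,\beta]$ |
| (b) | (G1) | all schedules | periodic schedule |
| (c) | (G1) | all linear controllers | periodic linear controller that clears its memory every period |

*Given the plant, the pattern, the fixed parameters and $\varepsilon$, an algorithm computes $\hat\pi$ and a number $\hat J$ such that*

$$J(\hat\pi)\le\hat J\le(1+\varepsilon)\inf_{\pi\in\mathcal C}J(\pi). \tag{11}$$

*The period is $O(\varepsilon^{-1}\log\varepsilon^{-1})$. The transition matrix from the start of one period to the next has norm at most a constant smaller than 1. The algorithm uses $O(n)$ operations for fixed $\varepsilon$, and $n\,2^{\mathrm{poly}(1/\varepsilon)}$ operations for type (G1).*

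In cases (b) and (c), $\hat J/(1+\varepsilon)$ is in particular a lower bound on the cost of every constant gain in $\mathcal K$. In case (a), the returned schedule may have different decay constants from those defining $\mathcal C$.

### A. Finite-Horizon Formulation

Let $K^0\in\mathcal S(\beta,c',\rho')$ be the *baseline* supplied by Theorem 2 with $\rho'=(1+\rho)/2$. Consider the loop $u=K^0y+f$ with an additional input $f$. By exponential stability, there is an integer constant $\gamma\ge1$ such that, for every starting time $s$ and all deterministic signals,

$$\sum_{\tau\ge s}\left(x^TQx+u^TRu\right)[\tau]\le\gamma\Big(\|x[s]\|^2+\sum_{\tau\ge s}\left(\|d\|^2+\|v\|^2+\|f\|^2\right)[\tau]\Big). \tag{12}$$

Put $\sigma=2(\gamma a+1)$. Let $M\ge2$ be an integer, which will be of order $1/\varepsilon$. For a constant $\gamma_1\ge1$ fixed in Section IV-C, let $T_0$ be the least positive integer with

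$$(c')^2(\rho')^{2T_0}\,\Gamma\le\tfrac12,\qquad\text{where }\ \Gamma:=\gamma_1(MT_0)^{\gamma_1}. \tag{13}$$

Then $T_0=O(\log M)$. Set $T=MT_0$ and $p=T+T_0$.

The *one-period experiment* runs (1) for $p$ steps from a zero-mean initial state of covariance $\sigma I$, uncorrelated with the noise. For a linear controller $\pi$, let $W(\pi)$ be the total expected cost at times $0,\dots,p-1$. Let $X(\pi)$ be the covariance of $x[p]$. Denote the baseline values by $W^0$ and $X^0$.

To compute second moments, write $x[0]$, $d[\tau]$ and $v[\tau]$ as the square roots of their covariances applied to disjoint parts of a vector $\xi$ with identity covariance. Each entry of $\xi$ is a *source* located at one node. Its *response* is the trajectory obtained when this entry equals 1 and the others vanish. Costs and covariances are sums over responses. Write $W=\sum_jW_j$, where $W_j$ collects the sources at node $j$.

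For the baseline, (12) shows that the map from the noise sources to $x[p]$ has squared norm at most $\gamma a$. Together with (13), this gives

$$X^0\preceq(\sigma/2+\gamma a)I=(\sigma-1)I. \tag{14}$$

Apply Lemma 1(ii) with $D=4MT+4p$. Enlarge each area $\mathcal A$ to the *region* $\mathcal D=\mathcal N_{2MT}(\mathcal A)$. Distinct regions are more than $4p$ apart. A *patch* $\pi_{\mathcal D}$ is a controller that differs from the baseline only in the rules of nodes of $\mathcal D$ at times $\tau<T$. These rules may have memory only in case (c).

**Regional ODC Problem:** Minimize $W(\pi_{\mathcal D})-W^0$ over the patches $\pi_{\mathcal D}$, subject to

$$\|X(\pi_{\mathcal D})-X^0\|\le1. \tag{15}$$

**Lemma 2.** *Choose one patch for each region, and let $\pi$ apply all of them. Then*

$$W(\pi)-W^0=\sum_{\mathcal D}\left(W(\pi_{\mathcal D})-W^0\right). \tag{16}$$

*If every patch satisfies (15), then the periodic repetition of $\pi$ has cost at most $W(\pi)/p$. Its one-period transition matrix $\Psi$ satisfies $\|\Psi\|^2\le1-1/\sigma$.*

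*Proof.* The states and inputs in the response to a source at $j$ are supported in $\mathcal N_p(j)$, and they depend only on the rules there. This set meets at most one region. That proves (16) and the analogous identity for $X$.

The matrices $X(\pi_{\mathcal D})-X^0$ are supported on the disjoint sets $\mathcal N_{2p}(\mathcal D)$. Hence (14) and (15) give $X(\pi)\preceq\sigma I$. The cost and the final covariance are monotone in the initial covariance. By induction, every period starts with covariance at most $\sigma I$ and costs at most $W(\pi)$. Finally, $\sigma\Psi\Psi^T+\Sigma_d\preceq X(\pi)\preceq\sigma I$ and $\Sigma_d\succeq I$. ∎

**Design algorithm:**

1) Compute the baseline and the regions.
2) Solve each regional problem over a finite set of candidates. The candidates are the baseline and all patches whose free coefficients are multiples of $\eta$ in $[-\hat\beta,\hat\beta]$. The numbers $\eta$ and $\hat\beta$ are specified in Section IV-C.
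3) Let $\hat\pi$ apply the selected patches and repeat with period $p$. Return $\hat\pi$ and $\hat J=W(\hat\pi)/p$.

### B. Comparison with an Arbitrary Controller

Fix $\pi^*\in\mathcal C$ with finite cost $J^*$. The algorithm does not know $\pi^*$. We use it only to show that good patches exist.

For $t\ge1$, the *window at $t$* is the controller with coefficients $K^*[t+\tau,t+s]$ for $0\le s\le\tau<T$. Run the first $T$ steps of the experiment under this controller. Let $E(t)$ be the expected cost of these steps plus $\gamma\,\mathbb E\|x[T]\|^2$.

**Lemma 3.** *Some window satisfies $E(t)\le(T+\gamma+\gamma\sigma+1)J^*$.*

*Proof.* Let $\lambda[\tau]$ be the expected stage cost of $\pi^*$ in (1). Let $\lambda[\tau,s]$ be the part due to $d[s]$, so that $\sum_s\lambda[\tau,s]\le\lambda[\tau]$.

Noises entering at times $t$ or later have the same responses under $\pi^*$ as under the window, up to the time shift. The noise $d[t-1]$ acts as an initial state for the window. Since $Q\succeq I$ and $\Sigma_d\succeq I$,

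$$E(t)\le\sum_{\tau<T}\lambda[t+\tau]+\gamma\lambda[t+T]+\gamma\sigma\sum_{\tau\le T}\lambda[t+\tau,t-1].$$

It follows that $\sum_{t=1}^mE(t)\le(T+\gamma+\gamma\sigma)\sum_{\tau\le m+T}\lambda[\tau]$. Divide by $m$, let $m\to\infty$, and use $J^*>0$. ∎

Fix such a window, and write $E(t)=\sum_jE_j$ according to the location of the sources. Using the window on a fixed set of nodes could create a mode at the boundary that grows exponentially for $T$ steps. To avoid this, we use it on a set that shrinks at the speed of propagation. For $Z\subseteq\mathcal V$, let $\pi^Z$ use the window's rule on the cone

$$\{(i,\tau):\ \tau+1+\operatorname{dist}(i,Z)\le T\}, \tag{17}$$

and the baseline rule elsewhere.

**Lemma 4.** *The following statements hold.*

*i) $W_j(\pi^Z)=O(p+E_j)$ for every $j$.*

*ii) $W_j(\pi^Z)=O(p)$ if $\operatorname{dist}(j,Z)>T$.*

*iii) $W_j(\pi^Z)\le E_j+O(T_0)$ if $\mathcal N_T(j)\subseteq Z$.*

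*iv) In case (a), the covariance of $x[T]$ under $\pi^Z$ has norm $O(1)$.*

*Proof.* Fix $\xi$, and mark the trajectory under the window by stars. We claim that $x_i[\tau]=x_i^*[\tau]$ whenever $\tau+\operatorname{dist}(i,Z)\le T$. This is clear for $\tau=0$. If $(i,\tau)$ lies in (17), the induction hypothesis covers all states in $\mathcal N_1(i)$ up to time $\tau$. Node $i$ therefore sees the same measurements, applies the same input and reaches the same next state in both trajectories. This proves the claim.

Consequently, the trajectory under $\pi^Z$ satisfies $u=K^0y+f$, where

$$f_i[\tau]=\left(u^*[\tau]-K^0[\tau]y^*[\tau]\right)_i$$

on the cone and $f_i[\tau]=0$ elsewhere. In particular,

$$\sum_\tau\|f[\tau]\|^2=O\Big(\sum_{\tau<T}\left(\|x^*\|^2+\|u^*\|^2+\|v\|^2\right)[\tau]\Big). \tag{18}$$

Summing (12) and (18) over the $O(p)$ sources at $j$ proves (i).

For a source at $j$, a nonzero $f_i[\tau]$ requires both $\operatorname{dist}(i,j)\le\tau+1$ and $\operatorname{dist}(i,Z)\le T-\tau-1$. Thus $f=0$ in the situation of (ii), and (12) proves that statement.

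In the situation of (iii), the sources in $x[0]$ and in the noises before time $T$ have the same responses under $\pi^Z$ as under the window, up to the state $x[T]$. By (12), each such response costs at most $\gamma\|x[T]\|^2$ afterwards. Their total cost is therefore at most $E_j$. The remaining $O(T_0)$ sources meet only the baseline and cost $O(1)$ each.

In case (a), the window has bounded gains and obeys the decay bound of $\mathcal S(\beta,c,\rho)$. The right side of (18) is then $O(\|\xi\|^2)$ for every $\xi$. Now (12) gives $\|x[T]\|^2=O(\|\xi\|^2)$, which proves (iv). ∎

### C. Proof of Theorem 3

Lemma 2 gives the stability claim and $J(\hat\pi)\le\hat J$. It remains to exhibit candidates of small cost and to count operations.

*1) Cost.* Let $U$ be the union of the areas. The $M$ shells

$$\{j:\ 2mT<\operatorname{dist}(j,U)\le(2m+2)T\},\qquad m=0,\dots,M-1,$$

are disjoint. One of them carries at most a fraction $1/M$ of $\sum_jE_j$. For this $m$, take $Z=\mathcal N_{(2m+1)T}(U)$. Then $\pi^Z$ is the combination of the patches $\pi^{Z\cap\mathcal D}$.

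Apply Lemma 4(iii) to the nodes closer to $U$ than the shell, (i) to the shell, and (ii) beyond it. The last two groups lie outside $U$, so they contain at most $n/M$ nodes. Hence

$$W(\pi^Z)\le\left(1+O(1/M)\right)\sum_jE_j+O(T_0n)+O(pn/M).$$

Lemma 3, the inequality $n\le J^*$ and the identity $p=(M+1)T_0$ now yield

$$W(\pi^Z)/p\le\left(1+O(1/M)\right)J^*. \tag{19}$$

Replace each patch that costs more than $W^0$ by the baseline. By (16), this preserves (19).

*2) Feasibility.* We claim that each remaining patch changes the covariance of $x[T]$ by at most $\Gamma$ in norm, provided $\gamma_1$ is large enough. In case (a), this follows from Lemma 4(iv) and (12).

In cases (b) and (c), only the sources in $\mathcal N_p(\mathcal D)$ are affected by the patch. Their total cost is at most their baseline cost, which is $O(p|\mathcal N_p(\mathcal D)|)$. By Lemma 1(ii) and polynomial growth, this quantity is bounded by a fixed polynomial in $MT_0$. Choose $\gamma_1$ so that it is at most $\Gamma$. Since $T<p$, this cost dominates the contribution of these sources to $\mathbb E\|x[T]\|^2$, both with and without the patch. The claim follows.

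From time $T$ on, only the baseline acts. Therefore (13) gives $\|X(\pi_{\mathcal D})-X^0\|\le1/2$.

*3) Size of the coefficients.* In case (a), take $\hat\beta=\beta$. In the other cases, consider one scalar input $\sum_{s\le\tau}k_s^Ty[s]$ of a node of $\mathcal D$ at a time $\tau<T$. Let $\zeta_s$ be the root mean square of its partial sum up to $s$. This input and the measurements that it uses are excited only by sources in $\mathcal N_p(\mathcal D)$. By Step 2, $\zeta_\tau\le\sqrt\Gamma$, and those measurements have root mean square $O(\sqrt\Gamma)$.

For $s\ge1$, the part $Cd[s-1]+v[s]$ of $y[s]$ has covariance at least $I$ and is uncorrelated with everything else in the partial sum up to $s$. The covariance of $y[0]$ is also at least $I$. Hence

$$\|k_s\|\le\zeta_s,\qquad\zeta_{s-1}\le\zeta_s+O(\sqrt\Gamma)\|k_s\|.$$

All coefficients are thus bounded by $\hat\beta=(\gamma_2\Gamma)^T$ for a constant $\gamma_2$.

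*4) Discretization.* Let $s_0$ bound the sizes of the sets $\mathcal N_{2p+1}(\mathcal D)$. The affected responses are generated by $p$ linear steps of dimension $O(ps_0)$. On the coefficient box, the functions $W-W^0$ and $X-X^0$ therefore have Lipschitz constant $(2ps_0(1+\hat\beta))^{O(p)}$.

Choose $1/\eta$ of this order, so that rounding the coefficients toward zero changes each function by at most $1/2$. The rounded patches are candidates and satisfy (15). There are at most $n$ regions, so (16) and (19) give

$$\hat J\le\left(1+O(1/M)\right)J^*+\frac{n}{2p}\le\left(1+O(1/M)\right)J^*.$$

The hidden constant does not depend on $\pi^*$. A suitable $M=O(1/\varepsilon)$ proves (11), and then $p=O(\varepsilon^{-1}\log\varepsilon^{-1})$.

*5) Running time.* A patch has $O(T^2s_0)$ free coefficients, and a candidate is evaluated using only the data near its region. The number $W^0$ is also a sum of $n$ local terms. For fixed $\varepsilon$, the total work is therefore $O(n)$. For type (G1), the numbers $s_0$, $p$, $\log(1+\hat\beta)$ and $\log(1/\eta)$ are polynomial in $M$. Each region then has $2^{\mathrm{poly}(1/\varepsilon)}$ candidates. ∎

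## V. NECESSITY OF TIME VARIATION AND GRAPH STRUCTURE

### A. Constant Gains

The hardness results in [3]–[5] concern general plants. The next theorem shows that constant gains remain hard under the assumptions of Theorems 2 and 3.

**Theorem 4.** *There are absolute constants $q,a,c,\rho$ for which the following holds. Consider systems on a square grid that satisfy Assumption 1 with $r=1$ and have a diagonal pattern $\mathcal K$. It is NP-hard to distinguish between these alternatives:*

- *$\mathcal S(1,c,\rho)$ contains a constant gain.*
- *No constant gain in $\mathcal K$ with entries in $[-1,1]$ is stabilizing.*

*It is also NP-hard to find a stabilizing constant gain with entries in $[-1,1]$ when the first alternative is promised.*

*Proof.* *Layout.* Take a 3-SAT formula with variables $X_i$ and non-tautological clauses $C_j$. At site $(i,j)$ of a grid, introduce variables $X_{ij}$ and $Y_{ij}$ and the following clauses:

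- two clauses expressing $X_{ij}=X_{i,j-1}$, if $j>1$;
- the clause $\neg Y_{ij}\vee Y_{i-1,j}\vee l_{ij}$, where $l_{ij}$ is the literal of $X_i$ in $C_j$ written in terms of $X_{ij}$, and absent terms are omitted;
- the unit clause $Y_{ij}$, if $i$ is the last index.

Whenever a clause uses a literal $l$ from a neighboring site, replace that occurrence by a new variable $w$, and add the clause $\neg w\vee l$ at the neighboring site. The resulting formula is satisfiable exactly when the original one is. Every literal occurs at most three times, always at one site, which we call its *home*. An unused literal has its home at the site of its variable. Complementary literals have equal or adjacent homes. Let $\nu$ be the number of variables.

*Plant.* Introduce one state for every literal and one for every clause. For each occurrence $o$ of a literal in a clause, let $g_o$ be the sum of their two coordinate vectors. Give the occurrence a gain $h_o\in[-1,1]$, and put $k_o=(1+h_o)/2$.

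Let $b=1/16$. Define block diagonal matrices $\Lambda,\Omega,S_0$. Their blocks on each pair of complementary literals are

$$I_2,\qquad-\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\begin{bmatrix}0&b\\b&0\end{bmatrix},$$

and their entries on each clause are $-1$, $1$ and $-1/2$, respectively. For a small absolute constant $\theta>0$, the closed loop is

$$F=\Lambda+\theta\,\Omega S,\qquad S=S_0+\sum_ok_og_og_o^T.$$

Thus $B$ has columns $\theta\Omega g_o/2$ and $C$ has rows $g_o^T$. Store each clause state at its site, and the state of $\neg l$ at the home of $l$. Then $B$ is block diagonal, and $A$ and $C$ have range 1. Take $Q,R,\Sigma_d,\Sigma_v$ to be identity matrices.

For a literal or a clause, let $s$ denote the sum of $k_o$ over its occurrences. We have $\|S\|\le7$. The literal part of $S$ is block diagonal, with blocks

$$S_l=\begin{bmatrix}s_l&b\\b&s_{\neg l}\end{bmatrix}.$$

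The clause part is diagonal, with entries $s-1/2$.

*A satisfying assignment gives a uniform margin.* Set $k_o=1$ on true literals and $k_o=0$ on false ones. In $F^2$, the first-order terms that couple literals and clauses cancel. Hence $F^2=I+2\theta F_1+O(\theta^2)$, where $F_1$ is block diagonal. Its clause entries are at most $-1/2$, and its other blocks are

$$-\begin{bmatrix}b&s_{\neg l}\\s_l&b\end{bmatrix}.$$

In each block, one off-diagonal entry is zero and the other has magnitude at most 3. A diagonal similarity with entries 1 and 48 reduces that magnitude to at most $b$. In the new coordinates, $F_1+F_1^T\preceq-bI$, so $\|F^2\|\le1-\theta b+O(\theta^2)$. For a small fixed $\theta$, this gives $\|F^t\|\le c\rho^t$ with absolute constants.

*A stabilizing gain gives a satisfying assignment.* The matrix

$$P(z)=\Omega(zI-F)=\Omega(zI-\Lambda)-\theta S$$

is symmetric for real $z$. If $F$ is stable, then $P(z)$ is nonsingular for $|z|\ge1$. The matrix $\Omega$ has exactly $\nu$ negative eigenvalues. Letting $z\to\pm\infty$ shows that $P(1)$ has exactly $\nu$ negative eigenvalues and $P(-1)$ has exactly $\nu$ positive eigenvalues.

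The literal part of $P(1)$ has blocks $-\theta S_l$, each with at least one negative eigenvalue. By interlacing, no $S_l$ is positive definite. Therefore $s_l$ and $s_{\neg l}$ are never both at least $1/8$.

The literal part of $P(-1)$ is within $7\theta$ of that of $-2\Omega$. For $\theta<1/392$, it has $\nu$ positive eigenvalues and an inverse of norm at most 1. Its Schur complement must then be negative definite. The diagonal entries of that complement are at least $-\theta(s-1/2)-49\theta^2$. Hence every clause has $s>3/8$, and so contains an occurrence with $k_o>1/8$.

Declaring true all literals with $s_l\ge1/8$ is thus consistent and satisfies the formula. This proves both claims. ∎

Whenever the first alternative holds, Theorem 3(a) finds in linear time a periodic gain with the same pattern and the same entry bound. Its cost is within a factor $1+\varepsilon$ of that of every constant gain in $\mathcal S(1,c,\rho)$.

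### B. Arbitrary Sparse Graphs

**Theorem 5.** *Replace Assumption 2 by the requirement that all degrees equal three. For some fixed parameters and some $\varepsilon_0>0$, it is NP-hard to approximate the infimum of $J$ over all schedules within a factor $1+\varepsilon_0$. This holds even when $A^3=0$.*

*Proof.* We use the fact that the size of a maximum cut in a cubic graph is NP-hard to approximate within some constant factor [22].

Give each node $i$ the states $w_i,\alpha_i,\mu_i,z_i$. Give each edge $e$ a state $w_e$, stored at one of its endpoints. The outputs are $y_i=w_i+\sum_{e\ni i}w_e$ and $y_i'=\alpha_i$, without measurement noise. The pattern permits $u_i=k_iy_i$ and $u_i'=k_i'y_i'$. Apart from an independent unit-variance disturbance on every state, the updates are

$$w^+=0,\qquad\alpha_i^+=u_i,\qquad\mu_i^+=y_i,\qquad z_i^+=\mu_i-u_i'.$$

For $\lambda\ge4$, weight each $z_i^2$ by $3\lambda$ and every other squared state and input by $\lambda$. Add $2u_iu_j$ for every edge $ij$. Assumption 1 holds, and $A^3=0$, so the zero gain is uniformly stabilizing.

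Group the cost terms that involve $k=k[\tau]$ and $k'=k'[\tau+1]$. Up to a term independent of the gains, their sum is

$$\lambda\sum_i\left(8k_i^2+4(k_i')^2(4k_i^2+1)-24k_ik_i'\right)+2\sum_{ij}k_ik_j.$$

Different groups involve different gains. Minimizing over $k'$ shows that the optimal average cost is a known multiple of $\lambda n$ plus

$$\min_k\ \lambda\sum_i\psi(k_i)+2\sum_{ij}k_ik_j,\qquad\psi(k)=8k^2-\frac{36k^2}{4k^2+1}. \tag{20}$$

The function $\psi$ grows quadratically and has exactly two minimizers $\pm k_*$, given by $(4k_*^2+1)^2=9/2$. Both are nondegenerate. Hence $\psi(k)-\psi(k_*)$ is at least a positive absolute constant times $(|k|-k_*)^2$.

Put $\delta_i=|k_i|-k_*$. Rounding each $k_i$ to the nearer of $\pm k_*$ changes the edge sum by $O(\sum_i(|\delta_i|+\delta_i^2))$. For large $\lambda$, the minimum (20) therefore equals

$$\lambda\psi(k_*)n+3k_*^2n-4k_*^2\operatorname{maxcut}(\mathcal G)+O(n/\lambda).$$

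A $(1+\varepsilon_0)$-approximation of the cost thus determines the maximum cut up to an error $O(\varepsilon_0\lambda n+n/\lambda)$, with absolute constants. The maximum cut is at least $3n/4$. Choosing first $\lambda$ large and then $\varepsilon_0$ small completes the reduction. ∎

## VI. CONCLUSIONS

For uniformly stabilizable networks of polynomial growth with bounded, nondegenerate local data, any optimality degree below 100% can be guaranteed in time linear in the number of subsystems. The guarantee holds for every finite-range pattern and against all linear controllers with that pattern. On bounded-degree minor-free networks, it holds against schedules with a given margin and gain bound. The reason is that periodic gains obey a local-to-global principle. Finding a bounded stabilizing constant gain for the same systems is NP-hard.

These are complexity results. The exhaustive regional search has large constants, and the controllers need a common clock. The gluing rule itself is inexpensive and can be paired with any local design method. Two questions remain open: whether cases (b) and (c) of Theorem 3 extend to all bounded-degree planar networks, and whether a similar guarantee holds against nonlinear controllers.
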